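# THE COMPLEXITY OF THIRD-ORDER APPROXIMATIONS IN DISTRIBUTIONALLY ROBUST OPTIMIZATION WITH ENTROPIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximation scheme of Milz and Ulbrich for distributionally robust PDE-constrained optimization rests on a polynomial-time formula for the worst-case expectation of a quadratic function over a sub-Gaussian ambiguity set. We ask whether the expansion can be carried one order further, and we determine the complexity of doing so. The number of uncertain parameters is part of the input, and the lower bound on the covariance is zero. For each fixed degree $k\ge3$, approximating the worst-case expectation of a polynomial with bounded coefficients is PSPACE-complete at inverse-polynomial additive accuracy and EXP-complete at exponentially small additive accuracy. In particular, no deterministic polynomial-time algorithm evaluates the third-order model to a prescribed number of digits. This conclusion needs no complexity-theoretic assumption. The proof shows that the entropic constraints can impose exponentially many linear equations on a distribution, and that a cubic objective suffices to activate them.

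**Key words.** distributionally robust optimization, sub-Gaussian distributions, entropic constraints, Taylor approximation, computational complexity, interactive proofs

**AMS subject classifications.** 90C15, 90C34, 90C60, 60E15, 68Q17

## 1. Introduction

Distributionally robust optimization (DRO) replaces an expectation under an unknown distribution by its supremum over an ambiguity set. Milz and Ulbrich [16, 17] study the problem

$$\min_{u\in U_{\rm ad}}\ \sup_{P\in\mathcal P}\ \mathbb E_P[\widehat J(u,\xi)],\tag{1.1}$$

where $\xi\in\mathbb R^p$ and, in [17], $\widehat J$ is the reduced objective function of a PDE-constrained control problem. Their ambiguity set $\mathcal P$ consists of the distributions satisfying

$$\begin{gathered}\|\bar\Sigma^{-1/2}(\mathbb E_P[\xi]-\bar\mu)\|\le\Delta,\qquad \sigma_0\bar\Sigma\preccurlyeq{\rm Cov}_P[\xi]\preccurlyeq\sigma_1\bar\Sigma,\\ \ln\mathbb E_P[\exp(d^T(\xi-\mathbb E_P[\xi]))]\le(\sigma_1/2)\,d^T\bar\Sigma d\quad\text{for all } d\in\mathbb R^p.\end{gathered}\tag{1.2}$$

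They replace $\widehat J(u,\cdot)$ by its second-order Taylor polynomial. The supremum in (1.1) then splits into an eigenvalue computation and a trust-region problem. Both can be solved in time polynomial in the input length and the number of requested digits; see [23] for the latter.

The obvious way to refine this scheme is to add the cubic term. The entropic constraints in the second line of (1.2) make this meaningful. They have no influence on the value of the quadratic model, but they keep the worst-case expectation of every polynomial finite. Can the third-order model also be evaluated?

We answer this question for $\sigma_0=0$, the value used in all numerical experiments of [17]. Evaluating the third-order model is PSPACE-complete at inverse-polynomial accuracy and EXP-complete at exponentially small accuracy. Higher fixed orders are no harder. The results hold for every fixed rational $\Delta\ge0$, including $\Delta=0$, so the difficulty does not come from a cubic trust-region problem.

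The mechanism is as follows. Suppose that the entropic constraint is active at a vector $d$. Then the mean of the distribution tilted by $\exp(d^T\xi)$ is prescribed, which is a system of linear equations for $P$. We construct an objective function that forces exponentially many constraints to be nearly active, and whose associated equations encode an interactive proof. To bring its degree down to three, we use the fact that a sub-Gaussian variable of nearly maximal variance can be skewed only if its kurtosis is small. A suitable cubic reward therefore drives such a variable to the values $\pm1$.

Moment-based DRO is developed in [5] and surveyed in [15]. Moment problems become NP-hard in the presence of support constraints or higher moments [1]; a recent result for maxima of quadratic functions is given in [21]. With finitely many moment constraints, however, it suffices to consider distributions with about as many atoms as there are constraints. Entropic constraints were introduced into DRO by Chen, Sim, and Xu [4], who solve a sequence of finitely constrained relaxations. We are not aware of an earlier completeness result, or of a lower bound beyond NP-hardness, for the set (1.2).

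Much is known about sub-Gaussian vectors when constant factors may be lost. Their moment bounds have sum-of-squares certificates [6], and they are dominated in convex order by Gaussian vectors [22]. Building on [9], Chen and Sanz-Alonso [3] obtain dimension-free moment bounds for polynomials in such vectors. Conditional hardness results for testing moment bounds of a given distribution appear in [8]. Our results concern the optimal value over all sub-Gaussian distributions, up to an additive error.

The hard instances come from the interactive proofs of Shamir [18] and Shen [19] for PSPACE, and from the no-signaling proofs of Kalai, Raz, and Rothblum [13] for EXP. Expressing such proof systems through linear constraints is an established idea [10, 11, 12]. Our PSPACE algorithm follows Ito [10] in applying Young's parallel method [24] to an exponentially large linear program. The random sets in section 4 are modeled on Talagrand's spread measures [20], and Lemma 5.2 extends the Kearns–Saul inequality [14]. The main new steps are the embedding in section 4 and the degree reduction in section 5.

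**Outline.** Section 2 states the main result. Section 3 puts the two proof systems into a common linear form. Section 4 embeds this form into the ambiguity set, and section 5 reduces the objective function to a cubic polynomial. Section 6 proves the matching upper bounds, and section 7 concludes. Two auxiliary lemmas are proved in Appendix A.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\chi_U(\omega)=\prod_{i\in U}\omega_i$. The vector $\omega_{-S}$ consists of the coordinates of $\omega$ outside $S$. The Euclidean norm is $\|\cdot\|$, and $\|f\|_1$ is the sum of the absolute values of the coefficients of a polynomial or vector $f$. The letter $C$ denotes constants that depend at most on the fixed data $k$, $\Delta$, and $\sigma_1$. A random vector $X$ is called *sub-Gaussian* if $\mathbb E[\exp(d^TX)]\le\exp(\|d\|^2/2)$ for all $d$.

## 2. Complexity of the Worst-Case Expectation

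We fix rational numbers $\Delta\ge0$ and $\sigma_1>0$, and set $\sigma_0=0$. After an affine change of variables, $\bar\mu=0$ and $\bar\Sigma=I$. The entropic constraints imply the upper covariance bound. Hence $\mathcal P$ is the set of distributions of $\mu+\sqrt{\sigma_1}X$ with $\|\mu\|\le\Delta$ and $X$ sub-Gaussian. We define

$$V(f)=\sup_{P\in\mathcal P}\mathbb E_P[f(\xi)],\qquad v(f)=\sup_{X\text{ sub-Gaussian}}\mathbb E[f(X)].$$

The problem ${\rm WC}_k$ takes as input the coefficient list of an integer polynomial $f$ of degree at most $k$, in any number $p$ of variables. It is promised that $V(f)\ge1$ or $V(f)\le-1$, and the task is to decide which holds.

After scaling, this amounts to approximating $V$ within $\varepsilon$ for coefficients in $[-1,1]$. Unary coefficients correspond to counting $1/\varepsilon$ in the input length. Binary coefficients correspond to counting $\ln(1/\varepsilon)$.

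**Theorem 2.1.** *Fix $k\ge3$, rational $\Delta\ge0$ and $\sigma_1>0$, and let $\sigma_0=0$. Under polynomial-time many-one reductions, ${\rm WC}_k$ is*

1. *PSPACE-complete if the coefficients are written in unary;*
2. *EXP-complete if the coefficients are written in binary.*

*Moreover, $V(f)$ can be computed within $1/2$ in polynomial space in the first case, and in exponential time in the second.*

**Corollary 2.2.** *Under the assumptions of Theorem 2.1, the following statements hold.*

1. *For some $c>0$, no deterministic algorithm solves ${\rm WC}_3$ with binary coefficients in time $O(2^{N^c})$, where $N$ is the input length.*
2. *Unless ${\rm NP}={\rm PSPACE}$, neither answer to ${\rm WC}_3$ with unary coefficients always has a polynomial-size certificate that can be verified in polynomial time.*

*Proof.* By the time hierarchy theorem, some language in EXP cannot be decided in time $O(2^n)$. Its reduction to ${\rm WC}_3$ increases lengths only polynomially, which gives the first claim. The second follows because PSPACE is closed under complementation. ∎

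*Remark 2.3.* Every cubic polynomial is the reduced objective function of a linear PDE with a local cost. Using $24abc=\sum_{s,s'=\pm1}ss'(a+sb+s'c)^3$, write $f=\sum_jc_j\ell_j^3$ with affine $\ell_j$. Choose nonzero, nonnegative, piecewise polynomial $C^1$ bumps $\phi_j$ with disjoint supports in $(0,1)$. Choose a step function $w$ with $\int w\phi_j^3=c_j$. The solution of

$$-y''=-\sum_j\ell_j(\xi)\phi_j'',\qquad y(0)=y(1)=0,$$

then satisfies $\int_0^1wy^3=f(\xi)$. Theorem 2.1 thus applies to (1.1) for Poisson's equation with this cost and a single admissible control.

We use two elementary facts throughout.

* A sub-Gaussian vector is centered, and each monomial of bounded degree in its coordinates has $L^2$-norm at most $C$. Hence $v$ and $V$ are $C$-Lipschitz w.r.t. $\|\cdot\|_1$.
* Let $X$ be sub-Gaussian, and let $Y$ be conditionally sub-Gaussian given a $\sigma$-field w.r.t. which $X$ is measurable. Then $(X,Y)$ is sub-Gaussian.

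## 3. Linear Tests from Interactive Proofs

We restate the proof systems of [13, 19] in a form that tolerates violated constraints.

**Definition 3.1.** A *test* consists of integers $n\ge2$ and $m,K\ge1$, sets $S_1,\dots,S_m\subset[n]$, and a Boolean circuit. The circuit computes binary fixed-point expansions of functions

$$W,g_1,\dots,g_m:\Omega\times\mathcal A\to[-1,1],$$

where $\Omega=\{\pm1\}^n$ and $\mathcal A$ is the set of bit strings of a given length. The *size* of the test is $n+m$ plus the size of the circuit. For a nonnegative measure $\pi$ on $\Omega\times\mathcal A$, let

$${\rm err}_c(\pi)=\sum_{\tau\in\{\pm1\}^{[n]\setminus S_c}}\Big|\int g_c(\omega,a)\,1[\omega_{-S_c}=\tau]\,d\pi\Big|,\qquad {\rm err}(\pi)=\sum_{c=1}^m{\rm err}_c(\pi).$$

The test is *positive* if some probability measure $\pi$ with uniform $\Omega$-marginal satisfies ${\rm err}(\pi)=0$ and $\int W\,d\pi\ge1/K$. It is *negative* if $\int W\,d\pi\le K\,{\rm err}(\pi)$ for every nonnegative measure $\pi$.

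**Proposition 3.2.** *For every language in EXP, there is a polynomial-time map that sends members to positive tests and nonmembers to negative tests, with $K$ in binary. For a language in PSPACE, one can take $K=2$.*

*Proof.* **PSPACE.** Shen's protocol [19] has polynomially many rounds $j=1,\dots,J$ and works over any finite field $\mathbb F$. In round $j$, the prover sends a univariate polynomial $a_j$ of degree at most $d_0$, and the verifier replies with $r_j\in\mathbb F$. The bound $d_0\ge1$ is polynomial, and acceptance is a polynomial-time function of $(r,a)$. There are polynomials $P_j$ of degree at most $d_0$, depending only on the input and on $r_1,\dots,r_{j-1}$, with the following properties.

* For a member, $a=(P_j)_j$ is accepted for every $r$.
* For a nonmember, every accepted transcript lies in one of the events $B_j=\{a_j\ne P_j,\ a_j(r_j)=P_j(r_j)\}$.

Let $q=|\mathbb F|$ be the power of two in $[4Jd_0,8Jd_0)$. Let $\omega$ encode $r$, and put $W=1[\text{accept}]-1/2$. For each $j$ and all $u,u',y,y'\in\mathbb F$, include the function

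$$g=1[a_j(u)=y,\ a_j(u')=y']\,\big(1[r_j=u']-1/q\big),$$

with $S$ the set of positions that encode $r_j,\dots,r_J$. For a member, uniform $r$ and $a=(P_j)_j$ show that the test is positive.

For a nonmember, add the functions of round $j$ with coefficients $1[y\ne P_j(u),\ y'=P_j(u')]$. These coefficients depend only on $\omega_{-S}$. If $a_j$ and $P_j$ agree at $N_j$ points, the sum equals

$$(q-N_j)\big(1[a_j(r_j)=P_j(r_j)]-N_j/q\big)\ \ge\ (q-d_0)1_{B_j}-d_0,$$

because $N_j=q$ or $N_j\le d_0$. Integrating and summing over $j$ gives

$$(q-d_0)\,\pi(\text{accept})\le{\rm err}(\pi)+Jd_0\,\pi(\Omega\times\mathcal A).$$

Since $q-d_0\ge3Jd_0$, we obtain $\int W\,d\pi\le{\rm err}(\pi)$.

**EXP.** By [13] (see also [7]), the language has a one-round proof system with a polynomial-time verifier and polynomially many provers. For a member, some deterministic provers are accepted with probability at least $2/3$. For a nonmember, every no-signaling strategy is accepted with probability at most $1/3$. A strategy is *no-signaling* if, for each $i$, the joint distribution of the answers other than the $i$th does not depend on the $i$th question.

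Let $\omega=(q_0,q_1,y_1,\dots,q_l,y_l)$. Here $q_0$ is the verifier's random string, and $q_i,y_i$ are the question and answer of prover $i$. We regard $y_0$ as empty, and take $\mathcal A=\{0,1\}$. For each $i\ge0$ and each position $j$ of $q_i$, include $g=a\omega_j$, with $S$ consisting of $j$ and the positions of $y_i$.

If $q_0$ generates the questions $q_1,\dots,q_l$, let $W=a$ upon acceptance and $W=-a$ upon rejection. Otherwise, let $W=0$. Put $K=2^{n+2}$.

For a member, let $\omega$ be uniform, and let $a=1$ exactly when all answers are the honest ones. Then ${\rm err}(\pi)=0$ and $\int W\,d\pi\ge2^{-n}/3$.

For a nonmember, put $\nu(\omega)=\pi(\omega,1)$ and $\hat\nu(U)=\sum_\omega\nu(\omega)\chi_U(\omega)$. The constraint indexed by $(S,j)$ holds exactly when $\hat\nu(U)=0$ for all $U$ with $U\cap S=\{j\}$. Each of these coefficients is at most ${\rm err}(\pi)$ in absolute value. Delete all of them from $\nu=2^{-n}\sum_U\hat\nu(U)\chi_U$, and add the constant ${\rm err}(\pi)$.

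The resulting function $\nu'$ is nonnegative, satisfies all constraints, and obeys $|\nu'-\nu|\le2\,{\rm err}(\pi)$. The constraints state that $\sum_{y_i}\nu'$ does not depend on $q_i$, for each $i\ge0$. Thus $\nu'$ is a nonnegative multiple of a no-signaling strategy, and $\sum_\omega W(\omega,1)\nu'(\omega)\le0$. We conclude that $\int W\,d\pi\le2^{n+1}{\rm err}(\pi)$. ∎

## 4. Embedding of Tests into the Ambiguity Set

We first allow the objective function to maximize over auxiliary signs. Consider

$$F(\xi,b)=F_0(\xi)+\sum_{U\ne\emptyset}\ell_U(\xi)\chi_U(b),\qquad F^*(\xi)=\max_{b\in\{\pm1\}^N}F(\xi,b),\tag{4.1}$$

where $F_0$ is quadratic and the functions $\ell_U$ are affine.

**Proposition 4.1.** *From a test, one can construct in polynomial time a function of the form (4.1) with polynomially many terms such that*

$$v(F^*)\ge\frac1{2K}\ \text{ if the test is positive},\qquad v(F^*)\le\frac1{4K}\ \text{ if it is negative}.$$

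*The norm $\|F\|_1$ is polynomially bounded in $K$ and the size of the test. The coefficients are real numbers that can be approximated in time polynomial in the input length and the number of digits.*

We prove Proposition 4.1 using Lemmas 4.2–4.4. The first provides a three-point distribution whose entropic constraint is active far from the origin. Its proof is given in Appendix A.

**Lemma 4.2.** *Let $n\ge2$ and $D=(2n)^{16}$. There exist $R\in(0,6\sqrt n]$ and $t\in(0,12\sqrt n]$ such that*

$$1+\frac{\cosh(Rd)-1}{2D}\le e^{d^2/2}\quad\text{for all } d\in\mathbb R,\tag{4.2}$$

*with equality at $d=t$, and such that $\eta=e^{-t^2/2}\le1/(2n)$. The number $R$ can be computed in time polynomial in $n$ and the number of digits.*

Fix a test, let $\mathcal C=\{\pm Re_1,\dots,\pm Re_D\}\subset\mathbb R^D$, and define

$$\delta=\frac1{2nm},\qquad u_0=\frac1{64K^2nm^2},\qquad K_1=\frac{8Knm^2}{u_0},\qquad K_2=8K(26nK_1)^2.$$

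A *scenario* $\theta$ consists of the following data.

1. Sets $A_1,\dots,A_n\subset\{\pm1\}$, at most one of which is not a singleton. The index of such a set is called the *defect*. We put $A=A_1\times\dots\times A_n$ and ${\rm ex}=\sum_i|A_i|-n\in\{-1,0,1\}$.
2. A vector $x$ with blocks $x_{i,\sigma}\in\mathbb R^D$, for $i\in[n]$ and $\sigma=\pm1$. We require $x_{i,\sigma}\in\mathcal C$ if $\sigma\in A_i$, and $x_{i,\sigma}=0$ otherwise.
3. A vector $z\in[-n,n]^m$. If there is no defect, then $A=\{\omega\}$, the scenario also specifies some $a\in\mathcal A$, and $z_c=\chi_{S_c}(\omega)g_c(\omega,a)$. If the defect is $j$, then $z_c\in\{\pm n\}$ when $j\in S_c$, and $z_c=0$ otherwise.

The *location* of the scenario is $\xi(\theta)=(x,\delta z)$. Its *reward* is $w(\theta)=W(\omega,a)$ if there is no defect, and $w(\theta)=K_1\,{\rm ex}$ otherwise.

**Lemma 4.3.** *If the test is positive, there is a random scenario $\theta$ such that $\xi(\theta)$ is sub-Gaussian and $\mathbb E[w(\theta)]\ge1/(2K)$.*

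*Proof.* Let $\pi$ witness positivity, and put $G_c(\omega)=\mathbb E_\pi[g_c\mid\omega]$. Averaging $G_c$ over the coordinates in $S_c$ gives zero. Average them one at a time and telescope. The difference arising from coordinate $j$ is $\omega_j$ times a function of $\omega_{-j}$ that is bounded by one. Hence

$$\chi_{S_c}(\omega)G_c(\omega)=\sum_{j\in S_c}H_{c,j}(\omega_{-j}),\qquad |H_{c,j}|\le1.\tag{4.3}$$

With probability $1/2$, let there be no defect and draw $(\omega,a)$ from $\pi$. With probability $1/(2n)$ for each $j$, let the defect be $j$ and proceed as follows.

* Draw $\omega_{-j}$ uniformly, and put $A_i=\{\omega_i\}$ for $i\ne j$.
* Independently, let $A_j$ be $\emptyset$ or $\{\pm1\}$ with equal probabilities.
* For each $c$ with $j\in S_c$, draw $z_c\in\{\pm n\}$ with conditional mean $-nH_{c,j}(\omega_{-j})$.

In both cases, draw the nonzero blocks of $x$ independently and uniformly from $\mathcal C$. Then $\mathbb E[{\rm ex}]=0$, so $\mathbb E[w(\theta)]\ge1/(2K)$.

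Fix $d=(d_{i,\sigma})$. The average of $\exp(d_{i,\sigma}^Ty)$ over $y\in\mathcal C$ is $1+\kappa_{i,\sigma}$, where

$$\kappa_{i,\sigma}=\frac1D\sum_{l=1}^D\big(\cosh(R(d_{i,\sigma})_l)-1\big)\ge0.$$

Multiplying (4.2) over the coordinates yields $1+\kappa_{i,\sigma}/2\le\exp(\|d_{i,\sigma}\|^2/2)$. Define

$$\phi_i=1+\frac{\kappa_{i,1}+\kappa_{i,-1}}2,\qquad \phi_i'=\kappa_{i,1}\kappa_{i,-1},\qquad \Phi=\sum_j\phi_j'\prod_{i\ne j}\phi_i.$$

We obtain

$$e^{\|d\|^2/2}\ge\prod_i(\phi_i+\phi_i'/4)\ge\prod_i\phi_i+\Phi/4.\tag{4.4}$$

In the moment generating function of $x$, a uniform singleton $A_i$ contributes the factor $\phi_i$. A defect at $j$ contributes $\phi_j+\phi_j'/2$. Together with (4.3), this gives

$$\mathbb E[e^{d^Tx}]=\prod_i\phi_i+\frac\Phi{4n},\qquad \mathbb E[z_ce^{d^Tx}]=-\frac14\sum_{j\in S_c}\phi_j'\,\mathbb E_\omega\Big[H_{c,j}\prod_{i\ne j}(1+\kappa_{i,\omega_i})\Big].$$

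The second expression is at most $\Phi/4$ in absolute value. Since $n\ge2$, (4.4) implies

$$\mathbb E[e^{d^Tx}(1+\lambda^Tz)]\le e^{\|d\|^2/2}\quad\text{whenever }\|\lambda\|_1\le1/2.$$

If $n\|\lambda\|_1\le1$, we use $e^{\lambda^Tz}\le1+\lambda^Tz+n^2\|\lambda\|_1^2$. Otherwise, we use $\lambda^Tz\le n^2\|\lambda\|_1^2$. In either case,

$$\mathbb E[e^{d^Tx+\lambda^Tz}]\le\exp(\|d\|^2/2+n^2\|\lambda\|_1^2).$$

For $\lambda=\delta d'$, we have $n^2\|\lambda\|_1^2\le\|d'\|^2/2$. Hence $(x,\delta z)$ is sub-Gaussian. ∎

**Lemma 4.4.** *Let the test be negative. For every sub-Gaussian vector $\xi$ and every random scenario $\theta$ on the same probability space,*

$$\mathbb E\big[w(\theta)-K_2\|\xi-\xi(\theta)\|^2\big]\le\frac1{4K}.$$

*Proof.* Write $\xi=(X,Z)$ and $\varrho=\|\xi-\xi(\theta)\|$. Fix $\omega'\in\Omega$ and $T\subset[n]$. Let $d$ have independent blocks $d_{i,\omega_i'}$, $i\in T$, that are uniform on $\{\pm te_1,\dots,\pm te_D\}$. Let all its other blocks be zero. By equality in (4.2), the average of $\exp(d^Tx-\|d\|^2/2)$ over $d$ is

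$$L_{T,\omega'}=\prod_{i\in T}\big(\eta+2(1-\eta)1[\omega_i'\in A_i]\big).$$

We have $\|d\|\le12n$. For $|u|\le1$, convexity of the exponential function gives

$$e^{d^TX+uZ_c}\ge e^{d^Tx}(1+u\delta z_c-13n\varrho).$$

Apply the sub-Gaussian inequality, average over $d$, and use $e^{u^2/2}\le1+u^2$. Choosing the sign of $u$, we find that

$$|u|\,\delta\,\big|\mathbb E[L_{T,\omega'}z_c]\big|\le u^2+1-\mathbb E[L_{T,\omega'}]+13n\,\mathbb E[L_{T,\omega'}\varrho].\tag{4.5}$$

Now let $\omega'$ be uniform, and let $T$ contain each index independently with probability $1/(1+\eta)$. Put $\gamma=(1-\eta)/(1+\eta)$. Since $\gamma\ge1-1/n$, we have $\gamma\ge1/2$ and $\gamma^n\ge1/4$. Averaging factor by factor yields

$$\operatorname*{avg}_{T,\omega'}L_{T,\omega'}=\prod_i\big(1+\gamma(|A_i|-1)\big)=1+\gamma\,{\rm ex}\le2,$$

$$\operatorname*{avg}_T\,(-1)^{n-|T|}L_{T,\omega'}=(2\gamma)^n1[\omega'\in A].$$

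Define $s=26n\,\mathbb E[\varrho]-\gamma\,\mathbb E[{\rm ex}]$. Averaging (4.5) with $u=0$ shows that $s\ge0$. Averaging it with $u=u_0$ shows that

$$\sum_{\omega'\in\Omega}\big|\mathbb E\big[z_c1[\omega'\in A]\big]\big|\le\frac4\delta\Big(u_0+\frac s{u_0}\Big).\tag{4.6}$$

Let $\pi$ be the distribution of $(\omega,a)$ restricted to the event that there is no defect. For fixed $c$ and $\tau$, consider

$$\sum_{\omega':\ \omega'_{-S_c}=\tau}\chi_{S_c}(\omega')\,z_c\,1[\omega'\in A].$$

Without a defect, this sum equals $g_c(\omega,a)1[\omega_{-S_c}=\tau]$. For a defect outside $S_c$, it vanishes because $z_c=0$. For a defect $j\in S_c$, either $A$ is empty or the two choices of $\omega_j'$ cancel. Consequently, ${\rm err}_c(\pi)$ is bounded by the left-hand side of (4.6). Since the test is negative,

$$\int W\,d\pi\le8Knm^2\Big(u_0+\frac s{u_0}\Big)=\frac1{8K}+K_1s.$$

Moreover, $\mathbb E[{\rm ex}]=(26n\,\mathbb E[\varrho]-s)/\gamma\le52n\,\mathbb E[\varrho]-s$. Therefore

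$$\mathbb E[w(\theta)]\le\frac1{8K}+52nK_1\mathbb E[\varrho].$$

The claim follows from $52nK_1\varrho-K_2\varrho^2\le1/(8K)$. ∎

*Proof of Proposition 4.1.* Scenarios are described by bit strings of polynomial length. A polynomial-size circuit checks whether a string describes a scenario. It also outputs fixed-point expansions of $x/R$, $z$, ${\rm ex}$, and $W1[\text{no defect}]$.

Introduce one sign variable for each input and each gate, and collect these variables in $b$. Let $\Gamma(b)$ be the number of gates whose value is inconsistent with their inputs, plus one if the check fails. Then $\Gamma$ is a polynomial of degree at most three. It vanishes exactly when $b$ describes the computation on a scenario, and it is at least one otherwise.

The location and the reward extend to affine functions $\xi(b)$ and $w(b)$. Let $B$ be a polynomially bounded integer with $|w(b)|\le B$ and $\|\xi(b)\|\le B$ for all $b$. We define

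$$F(\xi,b)=w(b)-2K_2\|\xi-\xi(b)\|^2-(2B+8K_2B^2)\,\Gamma(b).$$

This function has the form (4.1) and satisfies the stated size bounds. For a positive test, Lemma 4.3 gives $v(F^*)\ge1/(2K)$.

If $\Gamma(b)\ge1$ and $\theta$ is any scenario, then $\|\xi-\xi(\theta)\|^2\le2\|\xi-\xi(b)\|^2+8B^2$. Hence $F(\xi,b)\le w(\theta)-K_2\|\xi-\xi(\theta)\|^2$. If $\Gamma(b)=0$, the same inequality holds for the scenario described by $b$. Thus

$$F^*(\xi)\le\max_\theta\big\{w(\theta)-K_2\|\xi-\xi(\theta)\|^2\big\}.$$

For a negative test, Lemma 4.4 gives $v(F^*)\le1/(4K)$. ∎

## 5. Reduction to Cubic Polynomials

We show that a cubic polynomial can imitate the maximization over signs in (4.1).

**Proposition 5.1.** *Let $F$ have the form (4.1). There is a bound $M_0$, polynomial in $\|F\|_1$, $N$, and the number of terms of $F$, with the following property. For each integer $M\ge M_0$, there is a cubic polynomial $f$ with*

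$$|v(f)-v(F^*)|\le C/M.$$

*The number of additional variables is polynomial in $N$ and the number of terms. The coefficients of $f$ are bounded by a fixed power of $M$, and they can be computed from those of $F$ in polynomial time.*

We apply Lemma 5.2, which is proved in Appendix A. For $\alpha>0$, define

$$h_\alpha(y)=3\alpha^{-2}(y^2-1)+2\alpha^{-1}y^3+2y^2-4.$$

**Lemma 5.2.** *For all sufficiently small $\alpha>0$, the following statements hold.*

1. *Every sub-Gaussian random variable $Y$ satisfies $\mathbb E[h_\alpha(Y)]\le-\mathbb E[(Y^2-1)^2]+C\alpha$.*
2. *For each $b\in\{\pm1\}$, there are a random $s\in\{\pm1\}^6$ with $s_1\cdots s_6=b$ and a sub-Gaussian vector $Y\in\mathbb R^6$ such that, for all $i$,*
$$|Y_i-s_i|\le C\alpha,\qquad \mathbb E[h_\alpha(Y_i)]\ge-C\alpha.$$

The first part forces a coordinate to be close to a sign. The second part shows that the product of six such signs can still be prescribed.

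*Proof of Proposition 5.1.* Replace each $b_j$ by a product of six new signs, and collect these in $s\in\{\pm1\}^{6N}$. Then

$$F=F_0(x)+\sum_{U\in\mathcal U}\ell_U(x)\chi_U(s)$$

for a family $\mathcal U$ of nonempty subsets of $[6N]$. Write $i(U)=\max U$ and $U'=U\setminus\{i(U)\}$. By adding zero terms, we may assume that $U'\in\mathcal U\cup\{\emptyset\}$ for all $U\in\mathcal U$. Let $M$ exceed $\|F\|_1$, $|\mathcal U|+6N$, and a sufficiently large constant.

Introduce variables $y_0,y_1,\dots,y_{6N}$ and $z_U$, $U\in\mathcal U$. Put

$$\zeta_U=M^8z_U,\qquad \zeta_\emptyset=y_0,\qquad \alpha_0=M^{-5},\qquad \alpha_1=M^{-46}.$$

We define the cubic polynomial

$$\begin{aligned}f={}&F_0(x)+y_0\sum_{U\in\mathcal U}\ell_U(x)\zeta_U-M^4\sum_{U\in\mathcal U}\big(\zeta_U^2-2y_{i(U)}\zeta_U\zeta_{U'}+\zeta_{U'}^2\big)\\&+M^4h_{\alpha_0}(y_0)+M^{44}\sum_{i=1}^{6N}h_{\alpha_1}(y_i).\end{aligned}\tag{5.1}$$

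**Upper bound.** Let $(x,y,z)$ be sub-Gaussian. For $i\ge1$, let $s_i\in\{\pm1\}$ be the sign of $y_i$, so that $|y_i-s_i|\le|y_i^2-1|$. Define

$$\epsilon_i=\|y_i^2-1\|_{L^2}\quad(i\ge0),\qquad \rho_U=\|\zeta_U-s_{i(U)}\zeta_{U'}\|_{L^2},\qquad \rho=\sum_U\rho_U.$$

Telescoping gives $\|\zeta_U-\chi_U(s)y_0\|_{L^2}\le\rho$. By the Cauchy–Schwarz inequality, the first two terms of (5.1) have expectation at most $v(F^*)+CM(\epsilon_0+\rho)$.

With $i=i(U)$, we have

$$\zeta_U^2-2y_i\zeta_U\zeta_{U'}+\zeta_{U'}^2=(\zeta_U-s_i\zeta_{U'})^2-2(y_i-s_i)\zeta_U\zeta_{U'}.$$

The expectation of this expression is at least $\rho_U^2-CM^{16}\epsilon_i$. Combined with Lemma 5.2(1), we obtain

$$\begin{aligned}\mathbb E[f]\le v(F^*)&+(CM\epsilon_0-M^4\epsilon_0^2)+\sum_U(CM\rho_U-M^4\rho_U^2)\\&+\sum_{i\ge1}(CM^{21}\epsilon_i-M^{44}\epsilon_i^2)+C/M.\end{aligned}$$

There are at most $M$ brackets, and each is at most $CM^{-2}$. Hence $v(f)\le v(F^*)+C/M$.

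**Lower bound.** Let $x$ be sub-Gaussian, and let $b$ be a measurable maximizer of $F(x,\cdot)$. Given $(x,b)$, draw independent blocks of six coordinates from Lemma 5.2(2), with parameter $\alpha_1$ and products $b_1,\dots,b_N$. This defines $s$ and $y_1,\dots,y_{6N}$.

Independently, let $Y_0$ be one coordinate of a vector from Lemma 5.2(2) with parameter $\alpha_0$. Put

$$y_0=\kappa Y_0,\qquad z_U=M^{-8}\chi_U(s)y_0,\qquad \kappa=(1+M^{-16}|\mathcal U|)^{-1/2}.$$

Given all preceding variables, $(y_0,z)$ is $Y_0$ times a unit vector. Successive conditioning therefore shows that $(x,y,z)$ is sub-Gaussian.

We have $1-\kappa\le M^{-15}$, and thus $|y_0^2-1|\le CM^{-5}$. The first two terms of (5.1) have expectation at least $\mathbb E[F^*(x)]-C/M$. Each summand in the third term equals $2y_0^2(1-y_is_i)$, which is at most $C\alpha_1$. Finally,

$$\mathbb E[h_{\alpha_0}(y_0)]\ge-C\alpha_0-C(1-\kappa)\alpha_0^{-2}\ge-CM^{-5},\qquad \mathbb E[h_{\alpha_1}(y_i)]\ge-CM^{-46}.$$

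Putting these estimates together gives $\mathbb E[f]\ge\mathbb E[F^*(x)]-C/M$. ∎

*Proof of Theorem 2.1 (hardness).* Apply Propositions 3.2, 4.1, and 5.1, with $M$ chosen such that $|v(f)-v(F^*)|\le1/(32K)$. To absorb the uncertainty in the mean, add one variable and define

$$\tilde f(\xi_0,\xi)=f(\xi/\sqrt{\sigma_1})+K_3(\xi_0-\Delta).$$

Taking $\xi_0=\Delta$ shows that $V(\tilde f)\ge v(f)$, and equality holds if $\Delta=0$. If $\Delta>0$, each feasible mean $(\mu_0,\mu)$ satisfies $\Delta-\mu_0\ge\|\mu\|^2/(2\Delta)$. Hence

$$V(\tilde f)\le v(f)+\sup_{r\ge0}\Big\{C\|f\|_1r-\frac{K_3r^2}{2\Delta}\Big\}\le v(f)+\frac{C\|f\|_1^2}{K_3}.$$

Choose $K_3$ such that the last term is at most $1/(32K)$. Then $V(\tilde f)-3/(8K)$ is at least $1/(16K)$ for a member, and at most $-1/(16K)$ for a nonmember.

Let $p$ be the number of variables of $\tilde f$. Multiply $\tilde f-3/(8K)$ by an integer $K_4$, and replace each coefficient by an integer at distance at most one. The rounding changes $V$ by at most $Cp^3$. For $K_4\ge16K(1+Cp^3)$, the result is an instance of ${\rm WC}_3$ with the correct answer.

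Its coefficients are polynomially bounded in $K$ and the size of the test. They therefore have polynomial length in binary, and also in unary when $K=2$. Since $k\ge3$, both hardness assertions follow. ∎

## 6. Matching Upper Bounds

We approximate $v$ by a packing linear program. Let $g$ be a polynomial of degree at most $k$ with $\|g\|_1\le B$, where $B\ge1$. For rational $\tau\in(0,1/4]$, put

$$\varrho=\lceil4p\ln(1/\tau)\rceil,\qquad G=B\varrho^k,\qquad \mathcal G=\frac{\tau^2}{p\varrho}\,\mathbb Z^p.$$

With one variable $\pi_y\ge0$ for each $y\in\mathcal G$ satisfying $\|y\|\le\varrho$, we consider

$$\Lambda=\max\Big\{\sum_y\pi_y\big(g(y)+G/\tau\big):\ \sum_y\pi_ye^{d^Ty-\|d\|^2/2}\le1\ \text{ for all } d\in\mathcal G,\ \|d\|\le2\varrho\Big\}.\tag{6.1}$$

Since $|g|\le G$ on the ball of radius $\varrho$, all coefficients of (6.1) are positive.

**Lemma 6.1.** *We have $|\Lambda-G/\tau-v(g)|\le CB\varrho^{k+3}\tau^{1/4}$.*

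*Proof.* Rounding each coordinate toward zero maps a point to $\mathcal G$. It moves the point by at most $\tau^2/\varrho$ and does not increase its norm.

Let $X$ be sub-Gaussian. Then $\mathbb P(\|X\|>\varrho)\le2pe^{-\varrho^2/(2p)}\le\tau^2$. Let $Y$ be the rounding of $X$ if $\|X\|\le\varrho$, and let $Y=0$ otherwise. For $\|d\|\le2\varrho$,

$$\mathbb E[e^{d^TY-\|d\|^2/2}]\le e^{2\tau^2}+\tau^2\le1+4\tau^2.$$

Thus the distribution of $Y$, divided by $1+4\tau^2$, is feasible for (6.1). The Cauchy–Schwarz inequality gives $\mathbb E|g(Y)-g(X)|\le CG\tau$. Hence $\Lambda\ge G/\tau+v(g)-CG\tau$.

Conversely, let $\pi$ be optimal, with total mass $\beta$. The constraint at $d=0$ gives $\beta\le1$. Comparison with the unit mass at the origin gives $\beta\ge(1-\tau)/(1+\tau)\ge e^{-3\tau}$. If $Y$ has distribution $\pi/\beta$, then $\Lambda\le G/\tau+\mathbb E[g(Y)]$.

The function $d\mapsto\ln\mathbb E[e^{d^TY}]-\|d\|^2/2$ is $3\varrho$-Lipschitz on the ball of radius $2\varrho$, and it is nonpositive outside that ball. It is therefore at most $4\tau$ everywhere. Jensen's inequality at $d=\mathbb E[Y]$ yields $\|\mathbb E[Y]\|\le3\sqrt\tau$.

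For a unit vector $e$ and $u>0$, put $\psi(u)=\ln\mathbb E[\exp(ue^T(Y-\mathbb E[Y]))]$. With $r=\tau^{1/4}$, we obtain

$$\frac{\psi(u)}{u^2}\le\frac12+\frac{3\sqrt\tau}u+\frac{4\tau}{u^2}\le\frac12+7r\quad\text{for } u\ge r.$$

We have $\psi(0)=\psi'(0)=0$ and $|\psi'''|\le8\varrho^3$. By Taylor's theorem, $\psi(u)/u^2$ varies by at most $(8/3)\varrho^3r$ on $(0,r]$. Consequently,

$$X=(1+20\varrho^3r)^{-1/2}(Y-\mathbb E[Y])$$

is sub-Gaussian. It satisfies $\|X\|\le2\varrho$ and $\|X-Y\|\le C\varrho^4r$. Hence $\mathbb E[g(Y)]\le v(g)+CB\varrho^{k+3}r$. ∎

*Proof of Theorem 2.1 (upper bounds).* Put $f_\mu(x)=f(\mu+\sqrt{\sigma_1}x)$. Then $V(f)=\sup_{\|\mu\|\le\Delta}v(f_\mu)$, and

$$\|f_\mu\|_1\le C\|f\|_1,\qquad \|f_\mu-f_{\mu'}\|_1\le C\|f\|_1\|\mu-\mu'\|.$$

We enumerate a grid of means and round the coefficients of $f_\mu$. It then suffices to compute $v(g)$ within $1/4$ for rational $g$ with $\|g\|_1\le B=C(1+\|f\|_1)$.

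By Lemma 6.1, we may take $1/\tau$ polynomial in $p$ and $B$, and approximate $\Lambda$ with relative error $O(\tau^2)$. The program (6.1) has $2^{{\rm poly}(p,\ln B)}$ rows and columns. Each entry can be computed with relative error $\tau^2$ in time ${\rm poly}(p,\ln B)$. Since all entries are positive, these errors change $\Lambda$ by a factor $1+O(\tau^2)$. A polynomial-time linear programming algorithm now gives the exponential time bound.

For the space bound, we use Young's algorithm [24]; see [10, Thm. 4]. Given a system of packing and covering inequalities with nonnegative coefficients, it either reports infeasibility or finds a point that is feasible up to a factor $1+\varepsilon$. Its parallel time is polynomial in $1/\varepsilon$ and the logarithm of the size of the system. By Borodin's simulation [2], the same bound holds for its space; see [10, sect. 3].

A lower bound on the objective function of (6.1) is a covering inequality. Bisection with $\varepsilon=\tau^2$ therefore uses space ${\rm poly}(p,B)$. This is polynomial in the length of a unary input. ∎

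## 7. Conclusions

For the ambiguity set (1.2) with $\sigma_0=0$, the second-order model of [16, 17] is the last Taylor model whose worst-case expectation can be evaluated to a prescribed number of digits in polynomial time. From order three on, the problem is EXP-complete at that accuracy and PSPACE-complete at inverse-polynomial accuracy.

These are worst-case statements in which the number of parameters grows. They do not exclude efficient methods for few parameters, for structured derivatives, or for estimates that lose a constant factor. Our reduction uses coordinates of very small variance, so the complexity for a fixed ratio $\sigma_0/\sigma_1\in(0,1)$ remains open.

## Appendix A. Two Families of Nearly Extremal Distributions

*Proof of Lemma 4.2.* Put $\ell=\ln(4D)$, so that $8\le\ell\le18n$. Define

$$\psi(u)=\ln\Big(1+\frac{\cosh u-1}{2D}\Big).$$

We have $\psi(2\ell)\ge\ln(e^{2\ell}/(4D))=\ell$. Hence the supremum of $\psi(u)/u^2$ over $u>0$ is at least $1/(4\ell)$. For $u>4\ell$, the ratio is smaller than $1/(4\ell)$ because $\psi(u)\le u$. For $0<u<\ell/2$, it is at most $e^u/(4D)\le e^{-\ell/2}<1/(4\ell)$.

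The supremum is therefore attained at some $u^*\in[\ell/2,4\ell]$. Denote it by $1/(2R^2)$, and put $t=u^*/R$. Then (4.2) holds, with equality at $t$. Moreover,

$$R^2\le2\ell,\qquad \ell/16\le\psi(u^*)=t^2/2\le4\ell.$$

These inequalities give the bounds on $R$ and $t$, as well as $\eta\le(4D)^{-1/16}\le1/(2n)$.

On the strip $|{\rm Im}\,u|\le1$, the argument of the logarithm in $\psi$ has real part at least $1/2$. Thus $\psi(u)/u^2$ is analytic and bounded by $C$ on each unit disc centered in $[\ell/2,4\ell]$. On each of $O(\ell)$ intervals of length one, it is approximated within $2^{-N}$ by a Taylor polynomial of degree $O(N)$. Univariate polynomials can be maximized over an interval in polynomial time. Since the maximum is at least $1/(4\ell)$, this proves the claim about computing $R$. ∎

*Proof of Lemma 5.2.* (1) Write $m_j=\mathbb E[Y^j]$, so that $m_1=0$ and $|m_5|\le C$. The exponential function dominates its Taylor polynomial of degree five on $\mathbb R$. The sub-Gaussian inequality at $d=2\alpha$ therefore gives

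$$2\alpha^2m_2+\tfrac43\alpha^3m_3+\tfrac23\alpha^4m_4\le2\alpha^2+2\alpha^4+C\alpha^5.$$

Multiplying by $3/(2\alpha^4)$ yields

$$3\alpha^{-2}(m_2-1)+2\alpha^{-1}m_3\le3-m_4+C\alpha.$$

Adding $2m_2-4$ to both sides proves the claim.

(2) We first show that, for $\vartheta\in\{0,1\}$, the function

$$G_\vartheta(r)=\ln\cosh\sqrt r+(\vartheta/6)\tanh^6\sqrt r$$

is concave on $[0,\infty)$. With $y=\tanh^2\sqrt r$, we have

$$2G_\vartheta'(r)=\frac{1+\vartheta y^2(1-y)}{\sum_{j\ge0}y^j/(2j+1)}.$$

The logarithmic derivative of the numerator w.r.t. $y$ is at most $1/3$, because $2y-3y^2\le1/3$. That of the denominator is at least $1/3$, because $(j+1)/(2j+3)\ge1/(3(2j+1))$. Hence $G_\vartheta'$ is nonincreasing.

Put $\beta=\tanh\alpha$. Bounding $G_\vartheta((u-\alpha)^2)$ by the tangent at $\alpha^2$ gives, for all $u\in\mathbb R$,

$$\ln\frac{\cosh(u-\alpha)}{\cosh\alpha}+\beta u+\frac\vartheta6\tanh^6(u-\alpha)\le\frac\beta{2\alpha}u^2+C\vartheta(\alpha^6+\alpha^5|u|+\alpha^4u^2).\tag{A.1}$$

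For $\vartheta=0$, this is the Kearns–Saul inequality [14].

Let $s\in\{\pm1\}^6$ have probabilities proportional to $\exp(-\alpha\sum_is_i)\,1[s_1\cdots s_6=b]$. Define

$$\Theta(w)=\ln\Big(1+b\prod_{i=1}^6\tanh w_i\Big),\qquad w^0=-\alpha(1,\dots,1).$$

The average of $e^{w^Ts}(1+bs_1\cdots s_6)$ over the cube is $e^{\Theta(w)}\prod_i\cosh w_i$. It follows that $\mathbb E[s_i]=-\beta+\partial_i\Theta(w^0)=-\beta+O(\alpha^5)$, and that

$$\begin{aligned}\ln\mathbb E[e^{d^T(s-\mathbb E[s])}]={}&\sum_i\Big(\ln\frac{\cosh(d_i-\alpha)}{\cosh\alpha}+\beta d_i\Big)\\&+\Theta(w^0+d)-\Theta(w^0)-\nabla\Theta(w^0)^Td.\end{aligned}\tag{A.2}$$

If $\|d\|\le\alpha$, the second line of (A.2) is at most $C\alpha^4\|d\|^2$. Indeed, $\nabla^2\Theta=O(\alpha^4)$ on $[-2\alpha,2\alpha]^6$. In this case, we bound the first line by (A.1) with $\vartheta=0$.

If $\|d\|>\alpha$, we use

$$\Theta(w)\le\prod_i|\tanh w_i|\le\frac16\sum_i\tanh^6w_i,$$

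together with $\Theta(w^0)=O(\alpha^6)$, $\nabla\Theta(w^0)=O(\alpha^5)$, and (A.1) with $\vartheta=1$.

In both cases, (A.2) is at most $(\beta/\alpha+C_0\alpha^4)\|d\|^2/2$ for an absolute constant $C_0$. Therefore

$$Y=(\beta/\alpha+C_0\alpha^4)^{-1/2}(s-\mathbb E[s])$$

is sub-Gaussian, and $|Y_i-s_i|\le C\alpha$. Using $\beta/\alpha=1-\alpha^2/3+O(\alpha^4)$, we compute

$$\mathbb E[Y_i^2]=1-\tfrac23\alpha^2+O(\alpha^4),\qquad \mathbb E[Y_i^3]=2\alpha+O(\alpha^3).$$

We conclude that $\mathbb E[h_\alpha(Y_i)]=-2+4+2-4+O(\alpha^2)=O(\alpha^2)$. ∎
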